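# A HIGH ORDER METHOD FOR APPROXIMATE COMPLEX EIGENPAIRS OF GENERAL TENSORS IN EXPECTED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-step iteration of Yang, Liu and Ni converges quartically near a nonsingular tensor eigenpair. In this paper it is preceded by a randomized global phase, made of Chebyshev steps of high order along a homotopy. For every pair of complex tensors of order $m\ge3$ and dimension $n\ge2$, this phase finds a complex generalized eigenpair with backward error $\varepsilon$ in an expected number of $O(n^2\log(mn/\varepsilon))$ iterations and $O(n^{m+5}\log^3(mn/\varepsilon))$ arithmetic operations. No symmetry, sign or nonsingularity condition is needed, and the tensors are not random. If all eigenpairs, including those at infinity, are simple with condition number at most a given $\mu$, then with probability at least $3/4$ quartic convergence begins after $O(n^2\log(mn\mu))$ iterations. For integer tensors with only simple eigenpairs, it begins with probability at least $1/2$ after a number of iterations polynomial in the input length.

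**Key words:** *tensor eigenvalue, global convergence, quartic convergence, homotopy, complexity*

**Mathematics Subject Classification:** *15A18, 15A69, 65F15, 65H20, 65Y20*

## 1 Introduction

Let $m\ge3$, $n\ge2$ and $d=m-1$. For a complex tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, and for $x\in\mathbb C^n$, put

$$(\mathcal Ax^{d})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad (x^{[d]})_i=x_i^d .$$

A generalized eigenpair of two such tensors is a solution of

$$(\mathcal A-\lambda\mathcal B)x^{d}=0,\qquad x\ne0. \tag{1.1}$$

The two problems introduced by Qi [20] are

$$\mathcal Ax^d=\lambda x^{[d]}\qquad\text{and}\qquad \mathcal Ax^d=\lambda x. \tag{1.2}$$

Their real solutions with $x\ne0$ give the H-eigenpairs and, after normalization, the Z-eigenpairs. A general real tensor may have no real eigenpair, so we work over $\mathbb C$.

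For structured tensors, global methods are available. The Newton–Noda iteration of Liu et al. [19] converges globally and quadratically for weakly irreducible nonnegative tensors. Friedland and Gaubert [9] obtained polynomial-time results for the spectral radius in the nonnegative setting. Kolda and Mayo [15] gave a convergent shifted power method for symmetric tensors.

For general tensors, Yang, Liu and Ni [25] continued the work on cubic convergence in [26] with a three-step method. Their Theorem 4.4 gives quartic convergence, provided that the iterates tend to a nonsingular solution and full steps are eventually taken. Their Theorem 4.3 asserts global convergence without a rate, and it needs further hypotheses, as Section 5 shows. Chen et al. [7] compute complex eigenpairs by homotopies that succeed with probability one, without a polynomial bound on the cost of a path.

The known polynomial bounds for unstructured problems concern random input. Breiding [5] proved one for eigenpairs of Gaussian tensors. For polynomial systems, Beltrán and Pardo [2] and Lairez [16] proved average-case bounds, which solve Smale's 17th problem. Bürgisser and Cucker [6] gave a smoothed bound proportional to the inverse size of the perturbation, and a bound for fixed input proportional to the square of the largest condition number. Beltrán and Shub [3] showed that homotopy paths with logarithmic dependence on the condition number exist, but their paths are built from the zero that is sought.

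In this paper we prove that a random path of an explicit homotopy can be followed at polynomial cost for **every** input.

1. A complex eigenpair with backward error $\varepsilon$ is found in $O(n^2\log(mn/\varepsilon))$ expected iterations, each of polynomial cost (Theorem 4.5 and Corollary 4.6).
2. If all eigenpairs of (1.1) are simple, with condition number at most a given $\mu$, then $O(n^2\log(mn\mu))$ iterations lead, with probability at least $3/4$, to a point from which the iteration of [25] converges quartically with full steps (Theorem 4.8).
3. If all eigenpairs are simple and the entries are integers of modulus at most $B$, then $O(n^5\log(Bn^m))$ iterations suffice for this, with probability at least $1/2$ (Theorem 4.9).

To our knowledge, no earlier method for general tensors has a cost polynomial in the size of the tensors and in $\log(1/\varepsilon)$ or $\log\mu$.

The homotopy has exponentially many branch points, but only $O(n^2)$ of them per path. A random path therefore extends holomorphically to a sector of angle about $n^{-2}$. In this sector a step of high order can be long even if the Jacobian matrix is badly conditioned.

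Several ingredients come from earlier work. For polynomials in one variable, Shub and Smale [21] used iterations of high order in a random sector free of critical values, and Kim et al. [14] bounded the average cost of path lifting through the geometry of the branched covering. Dedieu et al. [8] averaged over the branches of a curve by means of Bézout numbers, in order to bound the curvature of central paths. The random angle is the usual gamma trick [23]. Series predictors limited by the nearest singularity appear in [24], and the length–area method is classical [1].

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and the induced operator norms, and $\|\cdot\|_2$ for the Euclidean norm. The tensors are scaled so that

$$\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|\le1,\qquad \sum_{i_2,\dots,i_m}|b_{ii_2\cdots i_m}|\le1\qquad(1\le i\le n).$$

Cost means the number of complex arithmetic operations and comparisons. Drawing a random root of unity, or a random point of the unit circle, counts as one operation. The constants in all cost bounds are absolute.

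**Definition 2.1.** We consider two types of problem, each with an unknown $\omega\in\mathbb C^n$, a target $F$ and a start system $G$.

| | Type I | Type II |
|---|---|---|
| $\omega$ | $(x_2,\dots,x_n,\lambda)$, with $x_1=x_{n+1}=1$ | $x$ |
| $F(\omega)$ | $(\mathcal A-\lambda\mathcal B)x^d$ | $\mathcal Ax^d-x$ |
| $G_i(\omega)$ | $x_{i+1}^d-\lambda x_i^d$ | $x_i^d-x_i$ |
| admissible monomials | degree $\le d$ in $x$ and $\le1$ in $\lambda$ | degree $\le d$ |
| $X$ | $\mathbb P^{n-1}\times\mathbb P^1$ | $\mathbb P^n$ |
| $D$ | $nd^{n-1}$ | $d^n$ |

A *system* $P$ is an $n$-tuple of linear combinations of admissible monomials. We denote by $|P|$ the largest $\ell_1$-norm of the coefficient vector of a component. Thus $|F|,|G|\le2$.

Let $v(\omega)$ be the vector of all admissible monomials. It contains $1$ and the coordinates of $\omega$, and its length $N$ is at most $\min(2n^d,m^n)$. Every divisor of an admissible monomial is admissible, so

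$$\|P^{(j)}(\omega)\|\le m^j|P|\,\|v(\omega)\|,\qquad \|v(\omega+\xi)\|\le3\|v(\omega)\|\quad\text{if }\|\xi\|\le1/m. \tag{2.1}$$

After homogenization, the zeros of a system are points of $X$. A *standard chart* of $X$ is obtained by setting one homogeneous coordinate of each factor equal to $1$. A change of standard chart only permutes the coefficients of a system, so (2.1) holds in each chart.

**Definition 2.2.** The *backward error* of $\omega$ is $\operatorname{be}(\omega)=\|F(\omega)\|/\|v(\omega)\|$. A zero $\zeta\in X$ of $F$ is *simple* if $F'(\zeta)$ is nonsingular in a standard chart. Its *condition number* $\mu(\zeta)$ is the maximum of $1$ and the numbers $\|F'(\zeta)^{-1}\|$, taken over the standard charts in which $\|\zeta\|\le2$.

For Type I,

$$\operatorname{be}(\omega)=\frac{\|(\mathcal A-\lambda\mathcal B)x^d\|}{\max(1,|\lambda|)\,\|x\|^d}.$$

If this is at most $\varepsilon$ and $|x_j|=\|x\|$, then $(\lambda,x)$ becomes an exact eigenpair after the entries $a_{ij\cdots j}$, or the entries $b_{ij\cdots j}$, are changed by at most $\varepsilon$.

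By Bézout's theorem [23], a system has at most $D$ isolated zeros in $X$. It has exactly $D$ zeros if all its zeros are simple.

**Lemma 2.3.** *Let $P$ be a polynomial map and $J$ a matrix with $\|J^{-1}\|\le\mu$. Suppose that $\|P'(\omega)-J\|\le1/(2\mu)$ on the ball $\|\omega-\bar\omega\|\le r$, and that $\|P(\bar\omega)\|\le r/(2\mu)$. Then $\|P'(\omega)^{-1}\|\le2\mu$ on the ball, and $P$ has exactly one zero there. This zero is within $2\mu\|P(\bar\omega)\|$ of $\bar\omega$. If $P$, $J$ and $\bar\omega$ depend holomorphically on a parameter, so does the zero.*

*Proof.* The map $\omega\mapsto\omega-J^{-1}P(\omega)$ sends the ball into itself and has Lipschitz constant $1/2$. Its iterates from $\bar\omega$ converge uniformly in the parameter. The bound on the inverse follows from the Neumann series. □

**Lemma 2.4.** *Let $P,Q$ be systems with $|P|,|Q|\le2$. Let $P(\zeta)=0$, $\|\zeta\|\le1$ and $\|P'(\zeta)^{-1}\|\le\mu$, where $\mu\ge1$. For $|t|\le(10m\mu)^{-2}$ the system $P+tQ$ has a zero $\zeta(t)$, holomorphic in $t$, with*

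$$\|\zeta(t)-\zeta\|\le4\mu|t|,\qquad \|(P+tQ)'(\zeta(t))^{-1}\|\le2\mu .$$

*Proof.* Take $J=P'(\zeta)$ and $r=1/(24\mu m^2)$. By (2.1), on the ball of radius $r$ about $\zeta$,

$$\|(P+tQ)'-J\|\le6m^2r+6m|t|\le1/(2\mu).$$

Also $\|tQ(\zeta)\|\le2|t|\le r/(2\mu)$. Hence Lemma 2.3 applies. □

**Lemma 2.5.** *The zero set $S$ of $G$ in $X$ consists of $D$ points. Each $\sigma\in S$ lies in the original chart and satisfies $\|\sigma\|\le1$ and $\|G'(\sigma)^{-1}\|\le n$.*

*Proof.* For Type II there is no zero at infinity, and each $x_i$ is $0$ or a $(d-1)$-th root of unity. The matrix $G'$ is diagonal with entries $-1$ or $d-1$.

For Type I, the homogenized equations say that $x^{[d]}$ is an eigenvector of the cyclic shift. Hence $x_1\ne0$, and the zeros are given by $\lambda^n=1$ and $x_i^d=\lambda^{i-1}$. For a direction $(\dot x,\dot\lambda)$ put $\xi_i=d\dot x_i/x_i$, so that $\xi_1=\xi_{n+1}=0$. The derivative of $G_i$ in this direction is

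$$x_{i+1}^d(\xi_{i+1}-\xi_i-\dot\lambda/\lambda).$$

Suppose that these $n$ numbers have modulus at most $1$. Adding the brackets gives $|\dot\lambda|\le1$. It follows that $|\xi_i|\le2n$ and $|\dot x_i|\le n$. □

Finally we recall the method of [25], with full steps.

**Algorithm 2.1** (Three-step iteration)**.**

Step 1. With all derivatives taken at the current point $\omega$, solve

$$F'a=-F,\qquad F'b=-F-\tfrac12F''a^2,\qquad F'c=-F-\tfrac12F''b^2-\tfrac16F^{(3)}b^3 .$$

Step 2. Replace $\omega$ by $\omega+c$ and return to Step 1.

## 3 A High Order Algorithm for Computing the Eigenpairs of Tensors

We first define one step, then count its cost, and then state the algorithm.

### 3.1 A step of order $p$ along a homotopy

Put

$$H(\omega,t)=G(\omega)+tF(\omega),\qquad t\in\mathbb C,$$

and let $H_\omega$ be the Jacobian matrix with respect to $\omega$. The target corresponds to $t=\infty$. Let $\omega,t,t'$ be given, with $H_\omega(\omega,t)$ nonsingular. There is a unique formal series $z(s)=\sum_{j\ge0}z_js^j$ such that $z_0=\omega$ and

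$$H\big(z(s),\,t+s(t'-t)\big)=(1-s)H(\omega,t). \tag{3.1}$$

The step is

$$\Phi_p(\omega;t,t')=z_0+z_1+\dots+z_{p-1}. \tag{3.2}$$

**Remark 3.1.** For $t'=t$ this is the classical Euler–Chebyshev iteration of order $p$ for $H(\cdot,t)$. It is Newton's method for $p=2$ and Chebyshev's method for $p=3$. For $p=4$ it agrees with Algorithm 2.1 up to terms of fourth order.

### 3.2 Computing the step

Let $z_{<j}(s)=\sum_{i<j}z_is^i$, and let $[s^j]$ denote the coefficient of $s^j$. By (3.1),

$$H_\omega(\omega,t)z_j=-[s^j]\Big\{H\big(z_{<j}(s),t+s(t'-t)\big)-(1-s)H(\omega,t)\Big\}. \tag{3.3}$$

These linear systems share one LU-decomposition, and no higher derivative is formed.

We store the coefficients of $v(z(s))$ found so far. Each monomial is the product of a variable and an earlier monomial. So the $j$-th coefficients of all monomials cost $O(jN)$ operations. They are computed once with $z_j=0$, to form the right side of (3.3), and again when $z_j$ is known. Forming and solving (3.3) takes a further $O(nN+n^2)$ operations. For $p\ge n$, one step therefore costs

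$$O(p^2N+pnN+pn^2+n^3)=O(p^2n^{m-1}). \tag{3.4}$$

### 3.3 The algorithm for the tensor eigenvalue problem

The inputs are a final radius $\tau\ge1$ and a failure probability $\delta\in(0,1)$. Set

$$r_0=(10mn)^{-2},\qquad \Lambda=\log\frac{2\tau}{r_0}+2,\qquad \phi=\frac{\delta}{12n^2},\qquad K=\Big\lceil\frac{128n^2\Lambda}{\delta}\Big\rceil,\qquad p=15K. \tag{3.5}$$

**Algorithm 3.1** (High order continuation)**.**

Step 0. Draw $\sigma\in S$ and $\theta\in[0,2\pi)$ uniformly and independently. Set $\omega_0=\sigma$, $t_0=0$ and $k=0$.

Step 1. If $|t_k|\ge\tau$, return $\omega_k$.

Step 2. Set $t_{k+1}=\frac14r_0(1+\phi/4)^ke^{\mathrm i\theta}$.

Step 3. Factorize $H_\omega(\omega_k,t_k)$. If it is singular, report failure and stop.

Step 4. Compute $\omega_{k+1}=\Phi_p(\omega_k;t_k,t_{k+1})$ by (3.3). Increase $k$ by one and go to Step 1.

The *quartic phase* consists in rewriting the returned point in a standard chart in which its norm is at most $1$, and running Algorithm 2.1 in that chart.

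**Remark 3.2.** The parameters (3.5) do not involve the entries of the tensors, and there is no line search. The first problem in (1.2) is of Type I, with $\mathcal B$ the unit tensor. For the second we use Type II, since a nonzero solution of $\mathcal Ax^d=x$ is an eigenvector.

## 4 Convergence Analysis

Unless tensors are mentioned, $F$ is any system of either type with $|F|\le2$. Let

$$\Omega_\theta=\{|t|<r_0\}\cup\{re^{\mathrm i\alpha}:0<r<2\tau,\ |\alpha-\theta|<\phi\}.$$

Let $g(\omega,t)$ be the vector formed by all entries of $v(\omega)$ and of $H_\omega(\omega,t)^{-1}$. We call $(\sigma,\theta)$ *good* if there is a holomorphic map $\psi:\Omega_\theta\to\mathbb C^n$ with $\psi(0)=\sigma$ such that, for all $t\in\Omega_\theta$,

$$H(\psi(t),t)=0,\qquad \det H_\omega(\psi(t),t)\ne0,\qquad \|g(\psi(t),t)\|_2\le e^K. \tag{4.1}$$

We show first that most pairs are good, and then that the algorithm follows $\psi$ for every good pair.

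Let $\Gamma\subset X\times\mathbb P^1$ be the zero set of the homogenized equations $H=0$.

**Lemma 4.1.** *For almost every $F$, the set $\Gamma$ is a connected compact Riemann surface on which $t$ and $g$ are meromorphic. Let $e_Q$ be the local degree of $t$ at $Q\in\Gamma$. Let $E$ be the set of poles of $g$, and for $Q\in E$ let $\nu_Q$ be the largest pole order of an entry of $g$. Then*

$$\sum_{Q\in E}\nu_Q\le2n^2D,\qquad \sum_{Q\in E}e_Q\le4n^2D. \tag{4.2}$$

*Proof.* At a point with $t\ne0$, including $t=\infty$, the value of the homogenized $H$ is a surjective affine function of the coefficients of $F$. By Sard's theorem, for almost every $F$ the $n$ equations are transversal at all such points of $\Gamma$. Over $t=0$ they are transversal by Lemma 2.5. So $\Gamma$ is a smooth curve.

Let $\ell$ be the divisor class on $X$ of bidegree $(d,1)$ for Type I, and of degree $d$ for Type II. Let $f$ be the class of a fibre $\{t=\text{const}\}$, and put $L=\ell+f$. The curve $\Gamma$ is the intersection of $n$ divisors of the very ample class $L$. Hence it is connected [17, Section 3.3]. The vector $g$ is defined over $t=0$, so it is meromorphic on $\Gamma$. From $\ell^nf=D$, $\ell^{n+1}=0$ and $f^2=0$ we get

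$$fL^n=D,\qquad \ell L^n=nD,\qquad L^{n+1}=(n+1)D .$$

Let $\kappa$ be the canonical class of $X$, whose negative is ample. The adjunction and Riemann–Hurwitz formulas [11] give

$$\sum_{Q\in\Gamma}(e_Q-1)=(\kappa-2f+nL)L^n+2D=(\kappa+nL)L^n\le n(n+1)D. \tag{4.3}$$

The entries of $v$ are quotients of sections of $\ell$ with a common denominator, which has $nD$ zeros on $\Gamma$. The determinant and the cofactors of $H_\omega$ homogenize to sections of $nL$. So the entries of $H_\omega^{-1}$ have a common denominator with $n(n+1)D$ zeros on $\Gamma$. Hence $\sum\nu_Q\le n(n+2)D\le2n^2D$. In particular $|E|\le2n^2D$, and adding (4.3) gives the second bound. □

**Lemma 4.2.** *Let $F$ be as in Lemma 4.1, and put $u=\log\|g\|_2$ on $\Gamma\setminus E$. Then*

$$\iint_{\{K/2<u<K\}}|\nabla u|^2\le2\pi n^2DK, \tag{4.4}$$

*where the integral is computed in local holomorphic coordinates and does not depend on their choice.*

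*Proof.* One entry of $g$ is $1$, so $u$ is smooth and subharmonic on $\Gamma\setminus E$. In a coordinate $w$ centred at $Q\in E$, the function $u+\nu_Q\log|w|$ is smooth. Let $y$ be a regular value of $u$. Apply Green's formula to $\{u>y\}$ with small discs about the poles removed, and let the discs shrink. This gives

$$0\le\iint_{\{u>y\}\setminus E}\nabla^2u=2\pi\sum_{Q\in E}\nu_Q-\int_{\{u=y\}}|\nabla u|\,|dw| .$$

By (4.2) the last integral is at most $4\pi n^2D$. Integrating over $K/2<y<K$ and using the coarea formula, we obtain (4.4). □

**Lemma 4.3.** *For every $F$, the pair $(\sigma,\theta)$ is good with probability at least $1-\delta$.*

*Proof.* **(a) Reduction to generic $F$.** Fix $\sigma$. Suppose that $F_j\to F$ and $\theta_j\to\theta$, and that $(\sigma,\theta_j)$ is good for $F_j$. The corresponding maps $\psi_j$ are bounded by $e^K$. By Montel's theorem, a subsequence converges on compact subsets of $\Omega_\theta$. The inverse Jacobian matrices are uniformly bounded, so the limit satisfies (4.1).

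Thus goodness is a closed condition on $(F,\theta)$. By Fatou's lemma applied to the complements, its probability for $F$ is at least the upper limit of its probabilities for $F_j$. We may therefore assume that $F$ is as in Lemma 4.1.

**(b) Continuation to a sector.** At a point of $\Gamma\setminus E$ with finite $t$, the vector $\omega$ is finite and $H_\omega$ is nonsingular. So $t$ is a local coordinate there.

For $\sigma\in S$, let $\Sigma_\sigma$ be the set of $t\in\mathbb C$ such that the segment $[0,t]$ lifts to a path in $\Gamma\setminus E$ starting at $(\sigma,0)$. This set is open and star-shaped. The endpoint of the lift defines a holomorphic injection $\Psi_\sigma:\Sigma_\sigma\to\Gamma$. By uniqueness of lifts, the images of these $D$ maps are disjoint.

By Lemmas 2.4 and 2.5 and by (2.1), $\Sigma_\sigma$ contains the disc $|t|\le r_0$, and

$$u(\Psi_\sigma(t))\le\log(3m^{n/2}+2n^2)\le K/2\qquad(|t|\le r_0). \tag{4.5}$$

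Call $(\sigma,\alpha)$ *blocked* if the ray $\arg t=\alpha$ is not contained in $\Sigma_\sigma$. In this case its lift runs into a point $Q\in E$ with $t(Q)\ne0,\infty$ and $\arg t(Q)=\alpha$. Since $t$ has local degree $e_Q$ at $Q$, at most $e_Q$ of the disjoint lifts run into $Q$. By (4.2), there are at most $4n^2D$ blocked pairs.

Hence the probability that $(\sigma,\alpha)$ is blocked for some $\alpha$ with $|\alpha-\theta|\le4\phi$ is at most

$$\frac{4n^2D}{D}\cdot\frac{8\phi}{2\pi}\le\frac\delta2. \tag{4.6}$$

**(c) The bound in the sector.** Put $U(w)=u(\Psi_\sigma(e^w))$, and consider the rectangle of length $\Lambda$

$$R=\{w:\ \log r_0-1\le\operatorname{Re}w\le\log(2\tau)+1,\ \ |\operatorname{Im}w-\theta|\le4\phi\}.$$

Let $I(\sigma,\theta)$ be the integral of $|\nabla U|^2$ over the part of $R$ where $U$ is defined and $K/2<U<K$. A given $t$ belongs to $\exp R$ with probability at most $8\phi/(2\pi)$. The images of the maps $\Psi_\sigma$ are disjoint, so (4.4) gives

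$$\mathbb E\,I\le\frac{8\phi}{2\pi}\cdot\frac{2\pi n^2DK}{D}=8\phi n^2K. \tag{4.7}$$

Suppose that no $(\sigma,\alpha)$ with $|\alpha-\theta|\le4\phi$ is blocked, and that $(\sigma,\theta)$ is not good. Then $U$ is smooth and subharmonic on $R$. By (4.5), there is a point $w_0$ with

$$U(w_0)>K,\qquad \log r_0\le\operatorname{Re}w_0\le\log(2\tau),\qquad |\operatorname{Im}w_0-\theta|<\phi .$$

We claim that

$$I(\sigma,\theta)\ge\frac{\phi K^2}{8\Lambda}. \tag{4.8}$$

Consider the horizontal segments that cross $R$ at heights within $\phi$ of $\theta$. At their left ends $U\le K/2$. There are two cases.

Suppose that $U$ reaches $3K/4$ on each of these segments. By the Cauchy–Schwarz inequality, each segment contributes at least $(K/4)^2/\Lambda$ to the integral of $|\nabla U|^2$ over $\{K/2<U<K\}$. Integration over the heights gives (4.8).

Otherwise $U<3K/4$ on the whole of one segment. Every circle with centre $w_0$ and radius $r\in[2\phi,3\phi]$ lies in $R$ and meets that segment. By the maximum principle it also contains a point with $U>K$. On both arcs between these two points, $U$ passes from $3K/4$ to $K$. So the circle contributes at least $(K/2)^2/(2\pi r)$. Integration over $r$ gives

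$$I\ge\frac{K^2\log(3/2)}{8\pi}\ge\frac{K^2}{64},$$

which implies (4.8) because $\Lambda\ge8\phi$.

By (4.7) and Markov's inequality, (4.8) has probability at most $64n^2\Lambda/K\le\delta/2$. Together with (4.6), this proves the lemma. □

Put $W=e^{2K}$ and $\eta=1/(12W^4)$.

**Lemma 4.4.** *Let $(\sigma,\theta)$ be good. Let $t\ne t'$, and suppose that the open disc with centre $t$ and radius $2|t'-t|$ lies in $\Omega_\theta$. If $\|\omega-\psi(t)\|\le\eta$, then $H_\omega(\omega,t)$ is nonsingular and*

$$\|\Phi_p(\omega;t,t')-\psi(t')\|\le\eta/2 .$$

*Proof.* Let $\tilde t\in\Omega_\theta$. By (4.1), $\|\psi(\tilde t)\|+1\le W$ and $\|H_\omega(\psi(\tilde t),\tilde t)^{-1}\|\le\sqrt n\,e^K\le W$. By (2.1), within distance $1/m$ of $\psi(\tilde t)$ the first two derivatives of $H(\cdot,\tilde t)$ have norm at most $6m^2(1+2\tau)e^K\le W$. In particular,

$$\|H(\omega,t)\|\le W\eta. \tag{4.9}$$

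For $|s|<2$ put $t(s)=t+s(t'-t)$. We apply Lemma 2.3 with

$$P=H(\cdot,t(s))-(1-s)H(\omega,t),\qquad \bar\omega=\psi(t(s)),\qquad J=P'(\bar\omega),\qquad \mu=W,\qquad r=\frac1{2W^2}.$$

Its hypotheses hold, since $Wr=1/(2W)$ and $\|P(\bar\omega)\|\le3W\eta=r/(2W)$. We obtain a holomorphic solution $z(s)$ of (3.1) on $|s|<2$, with $\|z(s)\|\le W$ and with nonsingular Jacobian matrix.

Uniqueness in the ball gives $z(0)=\omega$ and $z(1)=\psi(t')$. Cauchy's estimate gives $\|z_j\|\le2^{-j}W$. So the error of (3.2) is at most $2^{1-p}W$. This is at most $\eta/2$, because $2^{15K}\ge48e^{10K}$ for $K\ge10$. □

**Theorem 4.5** (Global convergence)**.** *Let $F$ be any system of Type I or II with $|F|\le2$. Algorithm 3.1 stops after at most $60n^2\Lambda/\delta$ iterations and $O(n^{m+5}\Lambda^3/\delta^3)$ operations. With probability at least $1-\delta$ it does not fail, and all its iterates with $k\ge1$ satisfy*

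$$\operatorname{be}(\omega_k)\le\frac3{|t_k|}=1200(mn)^2\Big(1+\frac{\delta}{48n^2}\Big)^{1-k}. \tag{4.10}$$

*In particular, let $0<\varepsilon\le1/3$, take $\tau=3/\varepsilon$ and $\delta=1/4$, and repeat the algorithm until the returned point has backward error at most $\varepsilon$. The expected total number of iterations is $O(n^2\log(mn/\varepsilon))$, and the expected cost is $O(n^{m+5}\log^3(mn/\varepsilon))$.*

*Proof.* We have $\log(1+\phi/4)\ge\phi/5$ and $\log(4\tau/r_0)\le\Lambda-1$. So the number of iterations is at most $2+5(\Lambda-1)/\phi\le60n^2\Lambda/\delta$. The cost follows from (3.4) and (3.5).

Let $(\sigma,\theta)$ be good. The disc required by Lemma 4.4 has centre $0$ and radius $r_0/2$ in the first iteration. In later iterations it has centre $t_k$ and radius $\phi|t_k|/2$, with $|t_k|<\tau$. All these discs lie in $\Omega_\theta$. By induction, the algorithm does not fail and

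$$\|\omega_k-\psi(t_k)\|\le\eta\qquad\text{for all }k. \tag{4.11}$$

Now $t_kF=H(\cdot,t_k)-G$. By (2.1) and the estimate (4.9),

$$|t_k|\,\|F(\omega_k)\|\le W\eta+2\|v(\omega_k)\|\le3\|v(\omega_k)\|.$$

This is (4.10), and Lemma 4.3 gives its probability. For $\delta=1/4$, the expected number of runs is at most $4/3$. □

**Corollary 4.6.** *Let $\mathcal A$ be any complex tensor, scaled as in Section 2, and let $0<\varepsilon\le1/3$. For either equation in (1.2), a complex pair $(\lambda,x)$ with $\|x\|=1$ and residual norm at most $2\varepsilon$ can be computed at expected cost $O(n^{m+5}\log^3(mn/\varepsilon))$.*

*Proof.* For the first equation, use Type I and scale the output so that $\|x\|=1$. The residual is at most $\varepsilon\max(1,|\lambda|)$. Hence $|\lambda|\le1+\varepsilon\max(1,|\lambda|)$, which gives $|\lambda|\le2$.

For the second equation, use Type II. Since $D\ge4$, with probability at least $1/2$ the pair $(\sigma,\theta)$ is good and $\sigma\ne0$. Then $\psi$ never vanishes: we have $H(0,t)\equiv0$, so a zero of $\psi$ would force $\psi\equiv0$ by local uniqueness. At the last parameter $t$ we have $|t|\ge9$, and $H(\psi(t),t)=0$ gives

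$$\|\psi(t)\|^{d-1}\ge\frac{|1+t|}{1+|t|}\ge\frac34 .$$

By (4.11), the output satisfies $\|\omega_k\|^d\ge1/2$. So $x=\omega_k/\|\omega_k\|$ and $\lambda=\|\omega_k\|^{1-d}$ have residual $\|F(\omega_k)\|/\|\omega_k\|^d\le2\varepsilon$. We repeat the run until this bound holds. □

**Remark 4.7.** Lemma 4.4 leaves room for rounding. The points $t_k$ may be replaced by Gaussian rationals with relative error at most $\phi/100$, since the discs then remain in $\Omega_\theta$. So finitely many digits of $\theta$ suffice. Each $\omega_k$ may be rounded to $O(K)$ binary places, and a run may be abandoned as soon as some $\|z_j\|$ exceeds $2^{3K}>W$.

For Gaussian rational input, write (3.1) in the unknown $z-\omega$ and clear denominators. If $J$ is the resulting Jacobian matrix, induction in (3.3) shows that $(\det J)^{2j-1}z_j$ has Gaussian integer entries for $j\ge1$. Each step can thus be done exactly with numbers of polynomial length. Hence the expected bit cost of reaching backward error $\varepsilon$ is polynomial in the dense input length and $\log(1/\varepsilon)$.

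**Theorem 4.8** (Quartic convergence)**.** *Let $|F|\le2$, and let $\mathcal Z$ be any set of simple zeros of $F$ with condition numbers at most $\mu$. Run Algorithm 3.1 with $\tau\ge(40m\mu)^2$, followed by the quartic phase. With probability at least $|\mathcal Z|/D-\delta$, the iterates $\omega^{(j)}$ of the quartic phase are well defined and converge to some $\zeta\in\mathcal Z$, and for all $j\ge0$,*

$$\|\omega^{(j+1)}-\zeta\|\le2(12\mu m^2)^3\|\omega^{(j)}-\zeta\|^4,\qquad \|\omega^{(j)}-\zeta\|\le2^{-4^j}. \tag{4.12}$$

*In particular, suppose that all zeros of $F$ in $X$ are simple with condition numbers at most $\mu$, and take $\tau=(40m\mu)^2$ and $\delta=1/4$. Then (4.12) holds with probability at least $3/4$ after $O(n^2\log(mn\mu))$ iterations of Algorithm 3.1.*

*Proof.* **(a) The end of the path.** Fix $\theta$, and let $t$ be the last parameter, so that $|t|\ge\tau$. For $\zeta\in\mathcal Z$, apply Lemma 2.4 with $P=F$ and $Q=G$, in a chart where $\|\zeta\|\le1$. This gives a simple zero $\zeta(1/t)$ of $H(\cdot,t)$ within $4\mu/\tau$ of $\zeta$.

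Two holomorphic families of simple zeros over a connected domain are either identical or disjoint. So the $|\mathcal Z|$ points $\zeta(1/t)$ are distinct. For the same reason, if $N_\theta$ start points are good for $\theta$, their endpoints $\psi(t)$ are $N_\theta$ distinct simple zeros of $H(\cdot,t)$.

There are at most $D$ simple zeros, so the two sets share at least $N_\theta+|\mathcal Z|-D$ points. We average over $\theta$ and use Lemma 4.3. With probability at least $|\mathcal Z|/D-\delta$, the pair $(\sigma,\theta)$ is good and $\psi(t)=\zeta(1/t)$ for some $\zeta\in\mathcal Z$. Assume this from now on.

**(b) The change of chart.** Suppose that two points are within $e\le1/8$ of each other in one standard chart, and that the first has norm at most $2$ in another. Then they are within $8e$ in the second chart. Indeed, let $y,y'$ be their homogeneous coordinate vectors in one factor, normalized in the first chart. The new normalizing coordinate satisfies $|y_i|\ge\|y\|/2\ge1/2$, and

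$$\Big\|\frac{y'}{y_i'}-\frac y{y_i}\Big\|=\frac{\|(y'-y)-(y_i'-y_i)y/y_i\|}{|y_i'|}\le\frac{3e}{1/2-e}\le8e .$$

Apply this first to the returned point and $\psi(t)$, using (4.11), and then to $\psi(t)$ and $\zeta$. With $\gamma=12\mu m^2$, we get in the chart of the quartic phase

$$e_0:=\|\omega^{(0)}-\zeta\|\le8\eta+\frac{32\mu}\tau\le\frac{33\mu}\tau\le\frac1{4\gamma}.$$

**(c) The local estimate.** This part makes the argument of [25, Theorem 4.4] quantitative. The ball of radius $e_0$ about $\zeta$ lies in $\|\omega\|\le1+1/m$. On it $\|F^{(i)}\|\le6m^i$, and hence $\|(F')^{-1}\|\le2\mu$. Note that $12\mu m^i\le\gamma^{i-1}$ for $i\ge2$.

For $\omega$ in this ball put $\xi=\zeta-\omega$, $e=\|\xi\|$, $q=\gamma e\le1/4$ and $T_i=F'(\omega)^{-1}F^{(i)}(\omega)/i!$. Then $\|T_i\|\le\gamma^{i-1}/i!$, and the directions of Algorithm 2.1 satisfy

$$b=a-T_2a^2,\qquad c=a-T_2b^2-T_3b^3 .$$

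Taylor's formula for $F(\omega+\xi)=0$ gives

$$\|a-\xi\|\le\frac{qe}2,\qquad \|a-T_2\xi^2-\xi\|\le\frac{q^2e}6,\qquad \|a-T_2\xi^2-T_3\xi^3-\xi\|\le\frac{q^3e}{24}.$$

Thus $\|a\|\le9e/8$, and

$$\|b-\xi\|\le\frac\gamma2(\|a\|+e)\frac{qe}2+\frac{q^2e}6\le q^2e .$$

Hence $\|b\|\le17e/16$, and

$$\|c-\xi\|\le\Big[\frac\gamma2(\|b\|+e)+\frac{\gamma^2}2\Big(\frac{17e}{16}\Big)^2\Big]q^2e+\frac{q^3e}{24}\le2q^3e .$$

So the iterates remain in the ball, and the first inequality of (4.12) holds. The number $2^{1/3}\gamma\|\omega^{(j)}-\zeta\|$ is initially below $1/2$, and each of its values is at most the fourth power of the preceding one. This gives the second inequality. □

For integer tensors, no bound on the condition numbers has to be supplied. We use the resultant $\operatorname{Res}(f_0,\dots,f_n)$ of $n+1$ forms of bidegree $(d,1)$ on $\mathbb P^{n-1}\times\mathbb P^1$. It is an integer polynomial, homogeneous of degree $D$ in the coefficients of each form, and it vanishes exactly when the forms have a common zero [10]. By Sombra's height bound [22], its coefficients have modulus at most $N^{(n+1)D}$. We write $h$ for the absolute logarithmic Weil height [4].

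**Theorem 4.9.** *Let $\mathcal A,\mathcal B$ have integer entries of modulus at most $B\ge1$, and suppose that all their eigenpairs in $\mathbb P^{n-1}\times\mathbb P^1$ are simple. Put $M=2Bn^d$, multiply both tensors by $2/M$, and take $\tau=(40mM^{36n^3})^2$ and $\delta=1/4$. Then Algorithm 3.1 makes $O(n^5\log M)$ iterations. With probability at least $1/2$, the quartic phase converges to an eigenpair and satisfies (4.12) with $\mu=M^{36n^3}$.*

*Proof.* By Theorem 4.8 and Markov's inequality, it is enough to show that

$$\frac1D\sum_\zeta\log\mu(\zeta)\le9n^3\log M, \tag{4.13}$$

where the sum is over the $D$ zeros. Let $P=MF/2$ be the system before scaling. The numbers $|P|$, $N$, $n$ and $2^m$ are all at most $M$.

Let $v_\zeta$ be the vector of homogenized admissible monomials at $\zeta$, divided by an entry of largest modulus. The integer form $\rho(y)=\operatorname{Res}(y^{\mathrm T}v,P_1,\dots,P_n)$ has degree $D$ and vanishes exactly on $D$ distinct hyperplanes. So

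$$\rho(y)=C\prod_\zeta y^{\mathrm T}v_\zeta,\qquad C\ne0 .$$

The Mahler measure is multiplicative, and that of each linear factor is at least $1$. Therefore

$$|C|\le\max_{|y_i|=1}|\rho(y)|\le N^{(n+2)D}M^{nD}\le M^{3nD}.$$

At a finite place, Gauss's lemma shows that $|C|\prod_\zeta\|v_\zeta\|\le1$. At each infinite place this product equals the ordinary modulus of $C$, since conjugation only permutes the factors of $\rho$ up to scalars. The product formula gives

$$\sum_\zeta h(v_\zeta)\le3nD\log M .$$

Fix a standard chart, and put $\Delta=\det P'$ in it. This is an integer polynomial of degree at most $n$ in the entries of $v$, whose coefficients have $\ell_1$-norm at most $(mM)^n\le M^{2n}$. Hence $h(\Delta(\zeta))\le nh(v_\zeta)+2n\log M$. The zeros in this chart form a Galois-stable set on which $\Delta\ne0$. Summing over them, we get

$$\sum_\zeta\log^+\frac1{|\Delta(\zeta)|}\le\sum_\zeta h(\Delta(\zeta))\le4n^2D\log M .$$

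If $\|\zeta\|\le2$ in the chart, then $\|P'(\zeta)\|\le m2^mM\le M^3$, and Cramer's rule gives $\|F'(\zeta)^{-1}\|\le M^{3n}/|\Delta(\zeta)|$. There are $2n$ standard charts. So the left side of (4.13) is at most $(3n+8n^3)\log M\le9n^3\log M$. □

## 5 An Example and Final Remarks

The existence of a nonsingular eigenpair, which is the hypothesis of [25, Theorem 4.3], does not make the line search method of that paper globally convergent. Take $m=4$, $n=3$ and

$$\mathcal Ax^3=(x^{\mathrm T}x)(-x_2,x_1,x_3)^{\mathrm T},\qquad \mathcal Bx^3=(x^{\mathrm T}x)x .$$

The system used in [25] consists of (1.1) and $(1-\mathcal Bx^4)/4=0$. It has the nonsingular solution $x=(0,0,1)^{\mathrm T}$, $\lambda=1$.

This system is equivariant under $x_3\mapsto-x_3$. So from a real starting point with $x_3=0$, the Newton and quartic directions preserve $x_3=0$ as long as they are defined. On that hyperplane the squared Euclidean residual is

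$$(1+\lambda^2)\|x\|_2^6+\frac{(1-\|x\|_2^4)^2}{16},$$

which is bounded away from zero. From such a start, the method either breaks down or fails to drive the residual to zero.

Under the same hypothesis, Theorem 4.8 applies with $\mathcal Z$ consisting of the given eigenpair and with $\delta=1/(2D)$. Each run then converges quartically to that eigenpair with probability at least $1/(2D)$, but the cost bound is exponential in $n$. The polynomial bounds are for finding some complex eigenpair. They do not cover a prescribed or a real one, and several problems about real eigenpairs are NP-hard [12].

For degenerate tensors, Theorem 4.5 controls the backward error only. If $\mathcal Bx^d$ has a nonzero complex root, the output may approximate an eigenvalue at infinity.

The constants in (3.5) were chosen for the proofs, and no numerical experiments are reported. In particular, no claim is made about practical speed relative to local methods such as [13, 25], or to the dedicated methods for nonnegative tensors [18, 19].
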